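# Optimal Subsampling for Big Data Linear Models with Measurement Errors Is Never Deterministic

Claude

*Autonomous unpublished manuscript*

**Abstract.** When only some responses of a large dataset can be read, optimal design theory for linear models prescribes a deterministic rule: choose a region of the covariate space and read every response in it. We show that this prescription fails when the covariates have an unknown distribution and carry normal measurement errors. We determine the semiparametric information of every subsampling design and solve the A-optimal design problem at every sampling fraction. The optimal selection probability is unique and continuous, no adaptive scheme improves on it, and a two-step algorithm attains its risk. Deterministic rules fall short by a positive margin, whatever estimator is used. For normal covariates the loss is unbounded. When a small fraction $r/n$ of the responses is read, the best deterministic rule has squared error of order $1/r$, while the optimal rule has squared error of order $1/\{r\log(n/r)\}$. Both leading constants are obtained.

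## 1 Introduction

In many large datasets the covariates are available for all $n$ rows, while cost limits the analysis to $r$ responses. A careful choice of rows can then be much more informative than a uniform one. The choice is made by looking at the covariates, however, and these are often measured with error. Rows that look extreme tend to have extreme errors, so selection and error correction cannot be treated separately.

For linear models with exact covariates, Wang et al. (2019) proposed information-based optimal subdata selection (IBOSS), which keeps the rows with extreme coordinates. For normal covariates it gains a logarithmic factor over uniform subsampling. The theory of bounded designs (Wynn 1977; Fedorov 1989; Pronzato and Wang 2021) explains the success of such rules: for continuous covariates, an optimal design can be taken to accept all rows in a region and reject the rest. Glemser and Schwabe (2023) showed that the D-optimal region is the exterior of an ellipsoid. Yang et al. (2026) computed nearly optimal subdata for general parametric models, and Kong et al. (2026) treated deterministic selection under misspecification. Another line of work optimizes the probabilities for a given inverse probability weighted estimator (Wang et al. 2018; Zhang et al. 2021). There the estimator itself requires randomization.

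For measurement error models, corrected estimators are developed in Fuller (1987), Stefanski (1989) and Nakamura (1990). Efficiency with complete data was studied under different assumptions by Bickel and Ritov (1987), Garcia and Ma (2017) and Chen et al. (2025). Existing design results let the experimenter set the true covariate (Konstantinou and Dette 2015) or choose rows on which to measure it exactly (Amorim et al. 2021). Closest to this paper, Ju et al. (2024) proposed optimal and perturbation subsampling based on the corrected likelihood. Their estimators have squared error of order $1/r$ when $r$ rows enter the fit. Their simulations also include a corrected IBOSS, without theory, and they observe that its error decreases less clearly than that of their methods.

That experiment raises a question. Does deterministic selection merely need a better correction, or does measurement error make the selection itself inefficient? We prove the latter. The information of a design contains a derivative penalty, absent for exact covariates, which makes sharp boundaries costly. The optimal design therefore has none. Our lower bounds cover all estimators and all sequential ways of choosing responses. To our knowledge, neither the information formula nor these consequences have appeared before.

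Section 2 describes the model. Section 3 gives the information bound and the optimal algorithm. Section 4 determines what deterministic rules lose, and Section 5 concludes. All proofs are in Appendix A.

## 2 Linear Model with Measurement Errors

### 2.1 Model

The rows are independent copies of $(W,y)$, where
$$
y=X^T\beta+\epsilon,\qquad W=X+U,\qquad E(\epsilon\mid X)=0. \tag{1}
$$
The error $U\sim N_p(0,\Sigma)$ is independent of $(X,\epsilon)$, and $\Sigma$ is known and positive definite. The law of $(X,\epsilon)$ is otherwise unknown. With complete data, the corrected estimator is
$$
\hat\beta=\Big\{\sum_{i=1}^n(W_iW_i^T-\Sigma)\Big\}^{-1}\sum_{i=1}^nW_iy_i. \tag{2}
$$
We write $u^{\otimes2}=uu^T$. A function written without its argument is evaluated at $W$.

### 2.2 Subsampling schemes

A *scheme* sees $W_1,\dots,W_n$ and reads responses one at a time. Each decision may depend on all the $W_i$, the responses already read, and independent randomization. Put $\delta_i=1$ if $y_i$ is read and $\delta_i=0$ otherwise. An estimator may use everything the scheme has seen.

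A scheme has *profile* $\pi:\mathbb R^p\to[0,1]$ if $n^{-1}\sum_i\delta_ig(W_i)\to E(\pi g)$ in probability for every bounded continuous $g$. We call it *deterministic* if its profile is an indicator $1_A$. For example, when $r/n\to q\in(0,1)$, IBOSS is deterministic with $A$ the exterior of a box. Keeping the rows of largest leverage gives the exterior of an ellipsoid. Reading every tenth row of a region gives a fractional profile, and is not deterministic in this sense.

**Example 1.** Let $p=1$, $X\sim N(0,1)$ and $\Sigma=0.4$. Keep the 10% of rows with the largest $|W_i|$. Then $E(y\mid W)=\beta W/1.4$, and $W^2$ has mean about $6.15$ on the selected rows. Formula (2) applied to those rows converges to about $(6.15/5.75)\beta/1.4\approx0.76\beta$. Uncorrected least squares converges to about $0.71\beta$. Thus the usual correction removes little of the bias after selection.

## 3 Optimal Subsampling Based on Weighted Corrected Scores

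This section constructs a correction that remains valid after selection, bounds the risk of every estimator, and then optimizes the design.

### 3.1 General subsampling algorithm

Choose a selection probability $\pi$, a guess $\mu(w)$ of $E(y\mid W=w)$, and a Lipschitz weight $h:\mathbb R^p\to\mathbb R^p$ that vanishes where $\pi=0$. Let $\nabla h$ be its Jacobian, and put $0/0=0$.

> **Algorithm 1. General subsampling with a weighted corrected score**
>
> 1. **Subsample:** Independently for each $i$, read $y_i$ with probability $\pi(W_i)$. Put $\tilde y_i=\mu(W_i)+\delta_i\{y_i-\mu(W_i)\}/\pi(W_i)$.
> 2. **Estimate:** Return
> $$\tilde\beta=\Big[\sum_{i=1}^n\{h(W_i)W_i^T-\nabla h(W_i)\Sigma\}\Big]^{-1}\sum_{i=1}^nh(W_i)\tilde y_i .$$

The choice $\pi=1$, $h(w)=w$ gives (2). The Jacobian term comes from the identity of Stein (1981), and $\tilde y_i$ is the augmentation of Robins et al. (1994).

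### 3.2 Asymptotic properties

Let $f$ be the density of $W$, and put
$$
m(w)=E(X\mid W=w),\qquad v(w)=\operatorname{Var}(y\mid W=w).
$$
The following assumptions describe the law $P$ at which procedures are compared. The analyst knows only (1).

**Assumption 1.** $X$ has a Lebesgue density, and $H=E(XX^T)$ is finite.

**Assumption 2.** $\beta\ne0$, and $\epsilon\sim N(0,\sigma^2)$ is independent of $X$, with $\sigma^2>0$.

**Assumption 3.** The function $v$ is bounded.

Assumption 2 gives $v\ge\sigma^2$. Assumption 3 holds for bounded covariates. By Lemma 1 in Appendix A, it also holds for log-concave densities and for densities whose second derivatives are bounded by a multiple of the density. This covers the normal and $t_3$ settings of Ju et al. (2024).

Put $a=\Sigma\beta$ and $\tau^2=\sigma^2+\beta^T\Sigma\beta$. Let $D$ be the weak derivative along $a$, so that $Dh=\nabla h\,a$ for smooth $h$. Let $\mathcal H$ be the Hilbert space of $h\in L^2(f)$ with $Dh\in L^2(f)$. For $h$ in $\mathcal H$ or $\mathcal H^p$, define
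$$
Q_\pi(h)=E\Big\{\|Dh\|^2+\tau^2\|h\|^2+\frac{(1-\pi)v\|h\|^2}{\pi}\Big\}.
$$
This is infinite unless $h=0$ almost everywhere on $\{\pi=0\}$.

We measure risk over local alternatives. Let $\mathcal B$ consist of the bounded functions $b(x,\epsilon)$ that are continuously differentiable in $\epsilon$ with bounded derivative and satisfy $Eb=0$ and $E(\epsilon b\mid X)=0$. For $b\in\mathcal B^p$, $d\in\mathbb R^p$ and small $\theta\in\mathbb R^p$, define $P_\theta$ by reweighting the law of $(X,\epsilon)$ by $1+\theta^Tb$ and setting
$$
y=X^T(\beta+\theta)+(1+\theta^Td)\epsilon .
$$
Each $P_\theta$ satisfies (1). The local minimax risk of a scheme with estimator $\hat\beta_n$ is
$$
\mathcal R=\sup_{b,d}\ \sup_{L>0}\ \liminf_{n\to\infty}\ \sup_{\|\theta\|\le L/\sqrt n}E_\theta\min\{n\|\hat\beta_n-\beta-\theta\|^2,\,4L^2\}. \tag{3}
$$

**Theorem 1.** *Under Assumptions 1–3, suppose that $M=E(hm^T)$ is nonsingular and that*
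$$
\Gamma=E\Big\{(Dh)^{\otimes2}+\tau^2h^{\otimes2}+\frac{(1-\pi)(y-\mu)^2h^{\otimes2}}{\pi}\Big\}
$$
*is finite. Then $\sqrt n(\tilde\beta-\beta)\xrightarrow{d}N_p(0,V)$ with $V=M^{-1}\Gamma M^{-T}$, and $\mathcal R=\operatorname{tr}V$. If $\mu=m^T\beta$, then $\operatorname{tr}V=Q_\pi(M^{-1}h)$.*

The next theorem shows that $Q_\pi$ governs every estimator. Let $\mathcal C=\{h\in\mathcal H^p:E(hm^T)=I_p\}$.

**Theorem 2.** *Under Assumptions 1–3, let $\pi:\mathbb R^p\to[0,1]$ be measurable.*

*(i) There is a nonnegative definite matrix $\mathcal I(\pi)$ such that, for all $c\in\mathbb R^p$,*
$$
c^T\mathcal I(\pi)c=\max_{h\in\mathcal H}\{2E(h\,c^Tm)-Q_\pi(h)\}=\inf_{s\in\mathcal H}E\Big\{s^2+\frac{\pi(c^Tm+Ds)^2}{v}\Big\}. \tag{4}
$$
*Put $\Phi(\pi)=\operatorname{tr}\mathcal I(\pi)^{-1}$, with value $\infty$ if $\mathcal I(\pi)$ is singular. Then $\Phi(\pi)=\min_{h\in\mathcal C}Q_\pi(h)$.*

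*(ii) Every scheme with profile $\pi$, with every estimator, has $\mathcal R\ge\Phi(\pi)$.*

*(iii) Suppose that $\pi$ is bounded away from zero, or is the indicator of the exterior of a compact convex set with nonempty interior. Then the infimum of $\mathcal R$ over $h$ and $\mu$ in Algorithm 1 equals $\Phi(\pi)$.*

**Remark 1.** Tweedie's formula (Efron 2011) gives $E(y\mid W)=W^T\beta+D\log f$. A change $c$ in $\beta$ can therefore be hidden by a change $s$ in $\log f$. In the last expression of (4), $Es^2$ is the cost of that change in the covariate data, and the other term is what the responses still reveal. Part (iii) identifies the best risk that any correction of IBOSS can have.

### 3.3 Optimal subsampling algorithm

Fix $q\in(0,1)$. Put $\Pi_q=\{\pi:0\le\pi\le1,\ E\pi\le q\}$ and $\Phi_q=\inf_{\pi\in\Pi_q}\Phi(\pi)$. For $z\ge0$, let $\Psi_\lambda(z)=2\lambda z$ if $z\le\lambda$, and $\Psi_\lambda(z)=z^2+\lambda^2$ otherwise.

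**Theorem 3.** *Under Assumptions 1–3, the following hold.*

*(i) $\Phi$ has a minimizer $\pi^*$ on $\Pi_q$, unique up to null sets. It satisfies $E\pi^*=q$ and*
$$
\pi^*(w)=\min\Big\{1,\ \frac{\sqrt{v(w)}\,\|h^*(w)\|}{\lambda}\Big\} \tag{5}
$$
*for some $\lambda>0$. Here $h^*$ is the minimizer on $\mathcal C$ of the strictly convex functional*
$$
G(h)=E\big\{\|Dh+hD\log f\|^2+\Psi_\lambda(\sqrt v\,\|h\|)\big\}.
$$

*(ii) $h^*$ and $\pi^*$ have versions that are continuous on $\mathbb R^p$.*

*(iii) Every scheme that reads at most $qn$ responses, with every estimator, has $\mathcal R\ge\Phi_q$.*

**Remark 2.** Minimizing over $\pi$ amounts to choosing the potential $v(1/\pi-1)$ in a Schrödinger energy. Eliminating the potential to obtain a single convex problem is a device used by Buttazzo et al. (2014).

The optimum depends on $P$, but a pilot sample removes the need to know it. A *candidate* is a triple $(\pi,h,\mu)$ of the following kind. The functions $\pi\in(0,1]$ and $\mu$ take rational constant values on finitely many rational boxes and on the complement of their union. The weight $h$ belongs to a fixed countable subset of $C_c^\infty(\mathbb R^p,\mathbb R^p)$ that is dense in the uniform $C^1$ norm.

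Enumerate the candidates. Let $\mathcal D_N$ contain those among the first $N$ for which $1/\pi$, $|\mu|$, $\|h\|$ and $\|\nabla h\|$ are at most $N$, and $h(w)=0$ for $\|w\|>N$.

> **Algorithm 2. Two-step optimal subsampling**
>
> 1. **Pilot:** Put $r_0=\lceil\sqrt n\rceil$ and $N=\lfloor\log n\rfloor$. Read the first $r_0$ responses and compute $\tilde\beta_0$ from these rows by (2). For each candidate in $\mathcal D_N$, let $\hat q$, $\hat M$ and $\hat\Gamma$ be the pilot averages of $\pi$, of $hW^T-\nabla h\Sigma$, and of
> $$\{h(y-W^T\tilde\beta_0)+\nabla h\Sigma\tilde\beta_0\}^{\otimes2}+(1/\pi-1)(y-\mu)^2h^{\otimes2}.$$
> 2. **Subsample and estimate:** Among candidates with $\hat q\le q-1/N$ and $\|\hat M^{-1}\|\le N$, choose one minimizing $\operatorname{tr}(\hat M^{-1}\hat\Gamma\hat M^{-T})$. Run Algorithm 1 with it on the remaining rows. Stop and return $0$ if no candidate qualifies or if more than $qn$ responses would be read.

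**Theorem 4.** *At every law satisfying Assumptions 1–3, Algorithm 2 has $\mathcal R=\Phi_q$.*

Thus $\Phi_q$ is the exact minimum risk over all schemes and estimators with budget $qn$. Algorithm 2 is meant to establish this, and its candidate list is not tuned for practical use.

## 4 Inefficiency of Deterministic Subsampling

### 4.1 General covariates

By Theorem 2, every deterministic scheme with budget $qn$ has risk at least
$$
\Phi_q^{\rm det}=\inf\{\Phi(1_A):P(W\in A)\le q\}.
$$

**Theorem 5.** *Under Assumptions 1–3, for every $q\in(0,1)$, we have $0<\pi^*<1$ on a nonempty open set, and $\Phi_q^{\rm det}>\Phi_q$.*

**Remark 3.** With exact covariates the information is linear in $\pi$, so finely divided sets can imitate any profile. Here the strict inequality shows that no sequence of sets approaches the optimum.

### 4.2 Normal covariates

Suppose now that $X\sim N_p(0,H)$. Put
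$$
\Omega=H+\Sigma,\qquad c_0=H^{-1}\Sigma\beta,\qquad \kappa=\operatorname{tr}\{(H^{-1}\Omega H^{-1})^{1/2}\}.
$$
In this case $v=\tau^2-a^T\Omega^{-1}a$ is constant.

**Theorem 6.** *Let $X\sim N_p(0,H)$ with $H$ positive definite, and let Assumption 2 hold.*

*(i) Every profile satisfies $c_0^T\mathcal I(\pi)c_0\le P\{\pi(W)>0\}$. Consequently, every deterministic scheme with budget $qn$, with every estimator, has*
$$
\mathcal R\ge\|H^{-1}\Sigma\beta\|^2/q. \tag{6}
$$

*(ii) The bound (6) remains true if (3) is restricted to families in which the regression error has constant variance given $X$.*

*(iii) As $q\to0$,*
$$
\Phi_q^{\rm det}\sim\frac{\|H^{-1}\Sigma\beta\|^2}{q},\qquad \Phi_q\sim\frac{v\kappa^2}{2q\log(1/q)} .
$$

**Remark 4.** With $r=qn$, the two squared errors in (iii) are
$$
\frac{\|H^{-1}\Sigma\beta\|^2}{r}\qquad\text{and}\qquad\frac{v\kappa^2}{2r\log(n/r)}.
$$
Any fixed amount of measurement error therefore removes the logarithmic gain of IBOSS, and of every other deterministic rule. A fractional design restores it. It also improves on the order $1/r$ of Ju et al. (2024), although their optimal probabilities use all $n$ responses.

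**Remark 5.** Part (i) bounds the information in one direction by the proportion of rows that *could* be selected. Unread rows in the sampled region are needed to estimate the slope of $\log f$ there. The explicit design (A5) attains the second limit in (iii). It samples thinly from a tail region containing of order $r\log^2(n/r)$ rows.

## 5 Conclusion and discussion

Normal measurement errors change the form of an optimal subsample. The optimal selection probability is continuous, and deterministic rules are strictly inefficient at every sampling fraction. For normal covariates their relative efficiency tends to zero with that fraction.

The results are asymptotic, with $n\to\infty$ taken before $q\to0$, and we report no numerical study. They require a known, nonsingular $\Sigma$. The lower bounds concern model (1) and, in Theorem 6(ii), its homoscedastic submodel. They do not cover an analyst who may assume that $\epsilon$ is independent of $X$. That case, fixed $r$, and nonnormal measurement errors remain to be studied.

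## Appendix A

Write $e=y-W^T\beta$, $R=y-m^T\beta$, $\rho=D\log f$ and
$$
Th=D(hf)/f=Dh+\rho h .
$$
Let $\varphi_x$ be the $N_p(x,\Sigma)$ density. The functions $f>0$, $m$ and $v$ are real analytic.

A *line* means a set $\{z+ta:t\in\mathbb R\}$ with $z\perp a$. If $h$ and $Dh$ are locally integrable, then $h$ is locally absolutely continuous on almost every line, and $Dh=0$ almost everywhere on $\{h=0\}$. We use cutoffs $\omega_k(w)=\omega(w/k)$, where $\omega\in C_c^\infty$ equals one near zero and $0\le\omega\le1$. Cutting off and mollifying shows that $C_c^\infty$ is dense in $\mathcal H$.

**Lemma 1.** *We have $E(e\mid W)=\rho$ and $v=\tau^2+D\rho$. A function $h\in L^2(f)$ lies in $\mathcal H$ if and only if $Th\in L^2(f)$. For $h,s\in\mathcal H$,*
$$
E(s\,Th)=-E(h\,Ds),\qquad E\{(Th)^2+vh^2\}=E\{(Dh)^2+\tau^2h^2\}. \tag{A1}
$$
*Hence $R=e-\rho$ and $Q_\pi(h)=E\{\|Th\|^2+v\|h\|^2/\pi\}$.*

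*Proof.* Since $e=\epsilon-U^T\beta$, differentiating $\varphi_x$ gives
$$
\begin{aligned}
E(e\mid X=x,W=w)\,\varphi_x(w)&=D\varphi_x(w),\\
E(e^2\mid X=x,W=w)\,\varphi_x(w)&=\tau^2\varphi_x(w)+D^2\varphi_x(w).
\end{aligned} \tag{A2}
$$
Integrating over the law of $X$ proves the first assertion.

For $h,s\in C_c^\infty$, integration by parts gives the first identity in (A1). It also gives $E\{\rho D(h^2)\}=-E\{(D\rho+\rho^2)h^2\}$, which yields the second. Both extend to $\mathcal H$ by density, because $v$ is bounded.

Conversely, let $h,Th\in L^2(f)$. Then $\omega_kh\in\mathcal H$, and $T(\omega_kh)=\omega_kTh+hD\omega_k$ is bounded in $L^2(f)$. By (A1), so is $D(\omega_kh)$. Hence $h\in\mathcal H$. ∎

**Lemma 2.** *Let $\phi(W,y)$ be square integrable, with*
$$
E(\phi\mid X,\epsilon)=k_1(X)\epsilon+k_2(X)(\epsilon^2-\sigma^2).
$$
*Then $\phi=g+h_1R+h_2(R^2-v)$ for functions $g,h_1,h_2$ of $W$ satisfying $gf=D(h_1f)-D^2(h_2f)$ as distributions. If $k_2=0$, then $h_2=0$.*

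*Proof.* We use the following form of completeness of the normal location family. Suppose that, for $x$ in a set of positive measure, $u_0,u_1,u_2$ are integrable against $\varphi_x$ and $\sum_j\int u_jD^j\varphi_x\,dw=0$. Then $\sum_j(-D)^ju_j=0$.

Indeed, the set of $x$ where integrability holds is convex, so its boundary is null and its interior is nonempty. The sum is analytic in that interior and therefore vanishes there. Fix an interior point $x_0$ and continue analytically to $x_0+i\Sigma t$, $t\in\mathbb R^p$. This shows that the tempered distribution $\varphi_{x_0}\sum_j(-D)^ju_j$ has zero Fourier transform.

Given $X$, the response has a positive density. Thus, for almost every $y$, the integral $\int\phi(w,y)\varphi_x(w)\,dw$ converges absolutely for $P_X$-almost every $x$, and there it equals a polynomial in $y$ of degree at most two. Fix three such values of $y$. Subtract from $\phi(\cdot,y)$ its Lagrange interpolant at these values, and apply completeness with $u_1=u_2=0$. It follows that
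$$
\phi=g_0(W)+g_1(W)e+g_2(W)e^2 .
$$
If $k_2=0$, two values suffice and $g_2=0$. Each $g_j$ is a combination of the fixed sections of $\phi$ with polynomial coefficients, so it is integrable against $\varphi_x$ for $P_X$-almost every $x$.

Now $E(\phi\mid X)=0$. By (A2) and completeness,
$$
g_0+\tau^2g_2-Dg_1+D^2g_2=0.
$$
Put $h_2=g_2$, $h_1=g_1+2\rho g_2$ and $g=E(\phi\mid W)$. Then $gf=(g_0+\tau^2g_2)f+g_1Df+g_2D^2f$. By the preceding display and the product rule, this equals $D(h_1f)-D^2(h_2f)$. ∎

The score of a complete row $(W,y)$ in the family $P_\theta$ at zero is
$$
S=E\{X\epsilon/\sigma^2+b+d(\epsilon^2/\sigma^2-1)\mid W,y\}.
$$
Put $J(\pi,S)=E\{E(S\mid W)^{\otimes2}+\pi\operatorname{Var}(S\mid W)\}$. This is continuous in $S\in L^2$, uniformly in $\pi$. The next lemma uses the van Trees argument (Gill and Levit 1995). See Armstrong (2022) for related bounds under adaptive treatment assignment.

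**Lemma 3.** *Fix a family $P_\theta$ and a $p\times p$ matrix $C$. For a scheme with profile $\pi$, the risk (3) restricted to this family is at least*
$$
2\operatorname{tr}C-\operatorname{tr}\{C^TJ(\pi,S)C\}.
$$
*For a scheme with budget $qn$, it is at least the infimum of this expression over $\Pi_q$.*

*Proof.* The density of $(X,y)$ is continuously differentiable in $\theta$, with score bounded by a multiple of $(1+\|X\|)(1+\epsilon^2)$. Its Fisher information is finite and continuous. In particular, alternatives with $\theta=O(n^{-1/2})$ are contiguous to $P$ (van der Vaart 1998, Chapter 7).

By Scheffé's lemma, $\|\dot p_\theta\|^2/p_\theta$ is $L^1$-continuous in $\theta$ for this density. The densities of $(W,y)$ and $W$ are obtained from it by integrating against a fixed kernel. Cauchy–Schwarz and generalized dominated convergence show that $\dot p_\theta^{\otimes2}/p_\theta$ is $L^1$-continuous for them too. Thus the analogue $J_\theta(\pi)$ of $J$ under $P_\theta$ tends to $J(\pi,S)$ as $\theta\to0$, uniformly in $\pi$.

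Give $t=\sqrt n\,\theta$ a smooth prior supported in the ball of radius $L$, with Fisher information $O(L^{-2})$. Let $\hat t$ be the projection of $\sqrt n(\hat\beta_n-\beta)$ onto this ball. Then $\|\hat t-t\|^2$ is at most the loss in (3). Let $\Delta$ be the gradient in $t$ of the log joint density of $t$ and the observed data. Integration by parts gives $E\{(\hat t-t)\Delta^T\}=I_p$. Expanding $E\|\hat t-t-C^T\Delta\|^2\ge0$ yields
$$
E\|\hat t-t\|^2\ge2\operatorname{tr}C-\operatorname{tr}\{C^TE(\Delta^{\otimes2})C\}.
$$

Up to a factor free of $\theta$, the likelihood is $\prod_if_\theta(W_i)\prod_{\delta_i=1}p_\theta(y_i\mid W_i)$. Given all the $W_i$, the scores of the responses are martingale differences in the order of reading. Hence $E\Delta^{\otimes2}$ is $O(L^{-2})$ plus the prior average of $J_\theta(\pi_{n,\theta})$, where
$$
\pi_{n,\theta}(w)=\frac1n\sum_{i=1}^nP_\theta(\delta_i=1\mid W_i=w).
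$$

Let $\theta_n=O(n^{-1/2})$, and note that $f_{\theta_n}/f\to1$ uniformly. A budget $qn$ gives $E\pi_{n,\theta_n}\le q+o(1)$, so a rescaling by $1-o(1)$ puts $\pi_{n,\theta_n}$ in $\Pi_q$. A profile $\pi$ gives, by contiguity, $E(\pi_{n,\theta_n}g)\to E(\pi g)$ for bounded continuous $g$, and hence for all $g\in L^1(f)$. In either case, let $n\to\infty$ and then $L\to\infty$. ∎

### Proof of Theorem 1

Stein's identity gives $E(hU^T\mid X,\epsilon)=E(\nabla h\mid X)\Sigma$. Therefore
$$
E(hW^T-\nabla h\Sigma)=M,\qquad E(he+Dh\mid X,\epsilon)=E(h\mid X)\epsilon .
$$
Put $\xi=he+Dh+(\delta/\pi-1)(y-\mu)h$. It has mean zero, and this uses only (1). By the law of large numbers,
$$
\tilde\beta-\beta=\{M+o_P(1)\}^{-1}\,n^{-1}\sum_i\xi_i .
$$
The last term of $\xi$ has mean zero given $(X,U,\epsilon)$, and $he+Dh=hR+Th$. By (A1), $\operatorname{Var}\xi=\Gamma$. The central limit theorem gives the stated limit.

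The covariance of $\xi$ with $X\epsilon/\sigma^2+b+d(\epsilon^2/\sigma^2-1)$ is $M$. By Le Cam's third lemma, $\sqrt n(\tilde\beta-\beta-\theta_n)$ has the same limit under $P_{\theta_n}$ whenever $\theta_n=O(n^{-1/2})$. Hence $\mathcal R=\operatorname{tr}V$. The last assertion follows from $E(R^2\mid W)=v$. ∎

### Proof of Theorem 2

(i) Work in the Hilbert space of pairs $(g,k)\in L^2(f)^2$ with $k=0$ on $\{\pi=0\}$. Let
$$
\mathcal T=\{(s,\sqrt{\pi/v}\,Ds):s\in\mathcal H\},\qquad z_c=(0,\sqrt{\pi/v}\,c^Tm).
$$
The infimum in (4) is the squared distance from $z_c$ to $\mathcal T$.

Given a pair $(g,k)$, put $h=k\sqrt{\pi/v}$. The pair is orthogonal to $\mathcal T$ exactly when $E(gs+hDs)=0$ for all $s$. By Lemma 1, this means that $h\in\mathcal H$ and $g=Th$. Its squared norm is then $Q_\pi(h)$, and its inner product with $z_c$ is $E(h\,c^Tm)$. Both expressions in (4) are therefore the squared norm of the projection of $z_c$ onto $\mathcal T^\perp$.

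Let $h^\circ_j$ correspond to this projection when $c$ is the $j$th unit vector, and let $\mathcal I(\pi)$ be the Gram matrix of $h_1^\circ,\dots,h_p^\circ$. For $Q_\pi(h)<\infty$, the condition $h\in\mathcal C$ says that $(h_j)$ is biorthogonal to $(h_j^\circ)$. This is possible exactly when $\mathcal I(\pi)$ is nonsingular. The solution of least norm is then $\mathcal I(\pi)^{-1}h^\circ$, with value $\operatorname{tr}\mathcal I(\pi)^{-1}$.

(ii) We first show that, for every centred $s\in\mathcal H^p$, the function
$$
S_s=s+(m+Ds)R/v
$$
is an $L^2$ limit of scores. The closure of $\mathcal B$ is the orthogonal complement of the constants and the functions $k(X)\epsilon$. To see this, approximate by centred sums of products $u(X)k(\epsilon)$, with $u$ bounded, $k$ and $k'$ bounded and continuous, and $E\{\epsilon k(\epsilon)\}=0$.

Let $\phi(W,y)$ be centred, square integrable and orthogonal to $\mathcal B$. Then $E(\phi\mid X,\epsilon)=k_1(X)\epsilon$. Lemmas 1 and 2 give $\phi=hR+Th$ with $h\in\mathcal H$. By (A1), and because $\phi-h\epsilon$ is a function of $(X,U)$,
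$$
E(\phi S_s)=E(hm)=E(\phi X\epsilon/\sigma^2).
$$
Thus each coordinate of $S_s-E(X\epsilon/\sigma^2\mid W,y)$ is centred and orthogonal to every such $\phi$. It therefore lies in the closure of $\{E(b\mid W,y):b\in\mathcal B\}$, as required.

Now define
$$
F(\pi,C,s)=2\operatorname{tr}C-E\{\|s\|^2+\pi\|C^Tm+Ds\|^2/v\}.
$$
For invertible $C$ and centred $s$, apply Lemma 3 to scores converging to $S_{C^{-T}s}$. This gives
$$
\mathcal R\ge F(\pi,C,s)\ \text{ for profile }\pi,\qquad \mathcal R\ge\inf_{\pi\in\Pi_q}F(\pi,C,s)\ \text{ for budget }qn. \tag{A3}
$$
Centring $s$ cannot decrease $F$, and invertible matrices are dense, so (A3) holds for all $C$ and $s\in\mathcal H^p$. Applying (4) to each column of $C$ gives
$$
\sup_{C,s}F(\pi,C,s)=\sup_C\big[2\operatorname{tr}C-\operatorname{tr}\{C^T\mathcal I(\pi)C\}\big]=\Phi(\pi).
$$

(iii) By (ii), we may assume $\Phi(\pi)<\infty$. Take $\mu=m^T\beta$ and let $h$ attain $\Phi(\pi)$. If $\pi$ is bounded below, $Q_\pi$ is continuous on $\mathcal H^p$, and we approximate $h$ by functions in $C_c^\infty$.

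In the other case, cut $h$ off and dilate it slightly about an interior point of the convex set. It then vanishes on a neighbourhood of that set and can be mollified. These operations approximate $h$ in $\mathcal H^p$ by functions vanishing on the set. In both cases $Q_\pi$ and $M$ converge, and Theorem 1 applies. ∎

### Proof of Theorem 3

On any line where $u$ is locally absolutely continuous and $\int\|u\|^2f\,dt<\infty$, the function $uf$ is integrable and has derivative $fTu$. Hence
$$
\sup_t\|uf\|\le\int\|Tu\|f\,dt. \tag{A4}
$$
In particular $T$ is injective, so $G$ is strictly convex.

(i) The set $\Pi_q$ is convex and weak-* compact in $L^\infty(f)$. The function $\Phi=\sup_{C,s}F$ is convex and weak-* lower semicontinuous, so it has a minimizer $\pi^*$. The choice $\pi\equiv q$, $h(w)=H^{-1}w$ shows that $\Phi_q<\infty$. Let $h^*\in\mathcal C$ attain $\Phi(\pi^*)$.

The map $q'\mapsto\Phi_{q'}$ is finite, convex and nonincreasing on $(0,1]$. Fix a subgradient $-\lambda^2$ at $q$. For every $\pi$ and every $h\in\mathcal C$,
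$$
Q_\pi(h)+\lambda^2E\pi\ge\Phi_q+\lambda^2q\ge Q_{\pi^*}(h^*)+\lambda^2E\pi^* .
$$
Thus $(\pi^*,h^*)$ minimizes the left side, and $\lambda^2(E\pi^*-q)=0$. Since
$$
\min_{0\le\pi\le1}(z^2/\pi+\lambda^2\pi)=\Psi_\lambda(z),
$$
$h^*$ is the unique minimizer of $G$ on $\mathcal C$. If $\lambda>0$, this pointwise minimum is attained only at $\min(1,z/\lambda)$. Then (5), uniqueness and $E\pi^*=q$ follow.

It remains to exclude $\lambda=0$. The functional $G$ is finite and convex, and $h\mapsto E(hm^T)$ maps onto $\mathbb R^{p\times p}$. So, whatever the value of $\lambda$, there is a multiplier matrix $\Lambda$ such that $h^*$ minimizes $G(h)-2E(h^T\Lambda m)$ on $\mathcal H^p$. We have $\Lambda\ne0$ because $h^*\neq0$. If $\lambda=0$, then by (A1) the Euler equation is
$$
\tau^2h^*-D^2h^*-\rho Dh^*=\Lambda m .
$$
Thus $D^2h^*$ is locally integrable, and the left side vanishes almost everywhere on $\{h^*=0\}$. The right side is analytic, and it is not identically zero since $E(\Lambda mW^T)=\Lambda H$. Hence $h^*\ne0$ almost everywhere. Pointwise minimization with $\lambda=0$ now forces $\pi^*=1$ almost everywhere, contradicting $q<1$.

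(ii) On the line through $z\perp a$, define for locally absolutely continuous $h:\mathbb R\to\mathbb R^p$
$$
G_z(h)=\int\big\{\|Th\|^2+\Psi_\lambda(\sqrt v\|h\|)-2h^T\Lambda m+\|\Lambda m\|^2/v\big\}f\,dt .
$$
The expression in braces is at least $\|Th\|^2+\|vh-\Lambda m\|^2/v$. We need three facts, in which $z_k\to z$.

*(a) $G_z(0)$ is finite and continuous in $z$.* We have $\|m\|^2f\le\int\|x\|^2\varphi_x\,dP_X(x)$. This majorant and its line integral are both continuous, so generalized dominated convergence applies.

*(b) If $G_{z_k}(h_k)$ is bounded, then a subsequence converges locally uniformly to some $h$ with $G_z(h)\le\liminf G_{z_k}(h_k)$.* On each compact interval, the $h_k$ and their derivatives are bounded in $L^2$, and the coefficients converge uniformly. Use compactness and weak lower semicontinuity on such intervals, and then let them increase to $\mathbb R$.

*(c) $\limsup_k\inf G_{z_k}\le\inf G_z$.* If $h$ has compact support and $G_z(h)<\infty$, then $G_{z_k}(h)\to G_z(h)$ by (a). For any $h$ with $G_z(h)<\infty$, both $h$ and $Th$ are square integrable against $f\,dt$, so $G_z(\omega_lh)\to G_z(h)$ as $l\to\infty$.

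By (b) with $z_k=z$, each $G_z$ has a minimizer $h_z$, and it is unique by (A4). By (b) and (c), $h_{z_k}\to h_z$ locally uniformly. Hence $\bar h(z+ta)=h_z(t)$ is continuous on $\mathbb R^p$.

Integrating $G_z(h_z)\le G_z(0)$ over $z$ shows that $\bar h$ and $T\bar h$ are square integrable. By Lemma 1, $\bar h\in\mathcal H^p$. Since $\bar h$ is optimal on every line, it minimizes $G(h)-2E(h^T\Lambda m)$. Thus $\bar h=h^*$ almost everywhere, and (5) gives a continuous version of $\pi^*$.

(iii) The function $F$ is affine and weak-* continuous in $\pi$ on the compact convex set $\Pi_q$. It is concave and continuous in $(C,s)$. The minimax theorem of Sion (1958) therefore allows us to exchange the supremum and the minimum. By (A3),
$$
\mathcal R\ge\sup_{C,s}\min_{\pi\in\Pi_q}F=\min_{\pi\in\Pi_q}\sup_{C,s}F=\Phi_q. \qquad∎
$$

### Proof of Theorem 4

By Theorem 3(iii), it suffices to prove $\mathcal R\le\Phi_q$. Fix $\eta>0$.

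We first find a candidate with $E\pi<q$ and $\operatorname{tr}V<\Phi_q+\eta$. For small $\gamma>0$, put $\pi_1=(1-\gamma)\pi^*+\gamma q/2$. Then $E\pi_1<q$ and $Q_{\pi_1}(h^*)\le\Phi_q/(1-\gamma)$. Approximate $h^*$ in $\mathcal H^p$ by a listed $h$. Next approximate $\pi_1$ in $L^1(f)$ by step functions with values in $[\gamma q/4,1]$, and approximate $m^T\beta$ in $L^2(f)$ by step functions. The matrices $M$ and $\Gamma$ are continuous under these successive approximations. The resulting candidate lies in $\mathcal D_N$ for all large $N$.

Below, $k$ denotes a sufficiently large fixed power. Theorem 1 gives $\tilde\beta_0-\beta=O_P(r_0^{-1/2})$. Each pilot average is a polynomial in $\tilde\beta_0-\beta$ whose coefficients are averages of variables with second moments $O(N^k)$. By Chebyshev's inequality and a union bound, $\hat q$, $\hat M$ and $\hat\Gamma$ have errors $O_P(N^kr_0^{-1/2})$ uniformly over $\mathcal D_N$. With probability tending to one, the chosen candidate therefore satisfies
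$$
E\pi\le q-1/(2N),\qquad\|M^{-1}\|\le2N,\qquad\operatorname{tr}V\le\Phi_q+2\eta .
$$

By contiguity, the same event has probability tending to one under $P_{\theta_n}$ whenever $\theta_n=O(n^{-1/2})$. Under that law, the estimating function $\xi$ at $\beta+\theta_n$ has mean zero. The corresponding $E\pi$, $M$ and $\Gamma$ differ from their values at $P$ by $O(N^kn^{-1/2})$.

Condition on a pilot in this event. By Chebyshev's inequality, the budget is respected with probability tending to one, and $\sqrt n$ times the estimation error equals
$$
M^{-1}n^{-1/2}\sum_{i>r_0}\xi_i+o_P(1).
$$
The leading term has conditional second moment at most $\Phi_q+2\eta+o(1)$. The loss in (3) is bounded and uniformly continuous in the scaled error, so $\mathcal R\le\Phi_q+2\eta$. ∎

### Proof of Theorem 5

A continuous function on $\mathbb R^p$ with values in $\{0,1\}$ is constant. Since $E\pi^*=q\in(0,1)$, the open set $\{0<\pi^*<1\}$ is nonempty. Hence
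$$
P(h^*\ne0)=P(\pi^*>0)>q.
$$

Suppose that $\Phi_q^{\rm det}=\Phi_q$. Choose indicators $\pi_k\in\Pi_q$ and weights $h_k\in\mathcal C$ with $Q_{\pi_k}(h_k)$ finite and tending to $\Phi_q$. The midpoint of $(\pi_k,h_k)$ and $(\pi^*,h^*)$ is feasible. Joint convexity of $\|h\|^2/\pi$ and the parallelogram law give
$$
\Phi_q\le\tfrac12\{Q_{\pi_k}(h_k)+\Phi_q\}-\tfrac14E\|T(h_k-h^*)\|^2 .
$$
Thus $E\|T(h_k-h^*)\|\to0$. By (A4), a subsequence of $h_k$ converges to $h^*$ almost everywhere. Fatou's lemma gives $P(h^*\ne0)\le\liminf P(h_k\ne0)\le q$, a contradiction. ∎

### Proof of Theorem 6

Here $m(w)=H\Omega^{-1}w$ and $\rho=-c_0^Tm$. Put $\alpha^2=a^T\Omega^{-1}a$.

(i) Taking $s=1$ in (A1) gives $E(h\,c_0^Tm)=E(Dh)$. If $Q_\pi(h)<\infty$, then $Dh=0$ almost everywhere on $\{\pi=0\}$. Therefore
$$
2E(h\,c_0^Tm)-Q_\pi(h)\le E\{2Dh-(Dh)^2\}\le P(\pi>0).
$$
This proves the first assertion. Since $\Phi(\pi)\ge\|c_0\|^2/\{c_0^T\mathcal I(\pi)c_0\}$, Theorem 2(ii) gives (6).

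(ii) Let $\mathcal B_2$ consist of those $b\in\mathcal B$ with $E\{(\epsilon^2-\sigma^2)b\mid X\}=0$. Families with $b\in\mathcal B_2^p$ have constant conditional error variance. As in the proof of Theorem 2, the closure of $\mathcal B_2$ is the orthogonal complement of the constants and the functions $k_1(X)\epsilon+k_2(X)(\epsilon^2-\sigma^2)$.

Let the profile be $1_A$, and let $\mathcal G$ be generated by $W$ and $1_A(W)y$. Then
$$
c_0^TJ(1_A,S)c_0=E\{E(c_0^TS\mid\mathcal G)^2\}.
$$
Let $\mathcal S$ be the closure of the affine set of functions $E(c_0^TS\mid\mathcal G)$, with $b\in\mathcal B_2^p$ and $d\in\mathbb R^p$. Let $\phi$ be its element of least norm. By Lemma 3 with $C=c_0c_0^T/q$, it suffices to prove $E\phi^2\le q$.

Consider the normal family with coefficient $\beta+tc_0$ and covariate covariance $H-taa^T/\alpha^2$, with $\sigma^2$ adjusted to keep $v$ fixed. The regression coefficient of $y$ on $W$ has derivative $\Omega^{-1}(Hc_0-a)=0$ at $t=0$. The score is therefore that of $W$ alone, namely
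$$
\zeta=\tfrac12\{1-(a^T\Omega^{-1}W)^2/\alpha^2\}.
$$
Centred square-integrable functions of $X$ lie in the closure of $\mathcal B_2$, so $\zeta\in\mathcal S$. Hence $E\phi^2=E(\phi\zeta)$.

The function $\phi$ is centred and orthogonal to $\mathcal B_2$. By Lemma 2,
$$
\phi=g+h_1R+h_2(R^2-v),\qquad gf=D\psi,\qquad\psi=h_1f-D(h_2f).
$$
Since $R$ is normal given $W$, the functions $g,h_1,h_2$ lie in $L^2(f)$. Since $\phi$ is $\mathcal G$-measurable, $h_1=h_2=0$ off $A$.

On almost every line, $\psi$ and $h_2f$ are therefore locally absolutely continuous, and $\psi=0$ almost everywhere off $A$. Also $\psi$ has limits at both ends, because $gf$ is integrable. These limits are zero, since otherwise $h_2f$ would grow linearly. Thus $\{\psi\ne0\}$ is a disjoint union of open intervals, contained in $A$ up to null sets, and $\int gf\,dt=0$ on each of them. Outside these intervals $g=0$ almost everywhere.

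On each interval, $f$ is log-concave and $\zeta-\log f$ is constant. A real random variable $Y$ with log-concave density $\varrho$ satisfies $\operatorname{Var}\{\log\varrho(Y)\}\le1$ (Fradelizi et al. 2016). So, on each interval,
$$
\Big|\int g\zeta f\,dt\Big|\le\Big(\int g^2f\,dt\Big)^{1/2}\Big(\int f\,dt\Big)^{1/2}.
$$
Sum over intervals and integrate over lines, using Cauchy–Schwarz. This gives
$$
E\phi^2=E(g\zeta)\le(qEg^2)^{1/2}\le(qE\phi^2)^{1/2},
$$
so $E\phi^2\le q$.

(iii) For an orthogonal matrix $O$, put $Z=O^T\Omega^{-1/2}W\sim N_p(0,I_p)$ and $B=H^{-1}\Omega^{1/2}O$, with columns $B_j$. Then $m=B^{-T}Z$. For odd Lipschitz functions $u_j=u_j(Z_j)$ with $E(u_jZ_j)>0$, the weight
$$
h=\sum_{j=1}^p\frac{B_ju_j}{E(u_jZ_j)}
$$
belongs to $\mathcal C$. Define
$$
p_t=P(|Z_1|>t),\qquad\chi_t(z)=\operatorname{sgn}(z)\min\{1,t(|z|-t)_+\},\qquad\nu_t=E|\chi_t(Z_1)|.
$$
We have $E\{Z_1\chi_t(Z_1)\}\ge t\nu_t$, $E\chi_t(Z_1)^2\le p_t$ and $E\chi_t'(Z_1)^2\le t^2p_t$. As $t\to\infty$, $t^2\sim2\log(1/p_t)$. Also $\nu_t$ has the same order as $p_t$, because $p_{t+1/t}\le\nu_t\le p_t$.

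*The limit of $\Phi_q^{\rm det}$.* Take the first column of $O$ to be $\Omega^{-1/2}a/\alpha$. Then $B_1=c_0/\alpha$, $DZ_1=\alpha$, and $DZ_j=0$ for $j\ge2$. Fix $\eta\in(0,1)$, and choose $t,t'$ with $p_t=(1-\eta)q$ and $p_{t'}=\eta q/p$. Let
$$
A=\{|Z_1|>t\}\cup\bigcup_{j\ge2}\{|Z_j|>t'\},
$$
which has probability at most $q$. Take $u_1=\operatorname{sgn}(Z_1)(|Z_1|-t)_+$ and $u_j=\chi_{t'}(Z_j)$ for $j\ge2$.

Then $E(u_1Z_1)=p_t$, $E(Du_1)^2=\alpha^2p_t$ and $Eu_1^2=o(p_t)$. The cross terms in $Q_{1_A}(h)$ vanish, because the $u_j$ are independent and centred and only $Du_1$ is nonzero. Hence
$$
Q_{1_A}(h)=\frac{\|c_0\|^2+o(1)}{(1-\eta)q}+O\Big(\frac1{t'^2p_{t'}}\Big).
$$
The last term is $o(1/q)$. Let $q\to0$ and then $\eta\to0$. Part (i) gives the matching lower bound.

*Upper bound for $\Phi_q$.* Now choose $O$ so that $B^TB=\operatorname{diag}(\kappa_1^2,\dots,\kappa_p^2)$ with $\kappa_j>0$. Then $\sum_j\kappa_j=\kappa$. Choose $t$ with $p_t=q\log^2(1/q)$, take $u_j=\chi_t(Z_j)$, and put
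$$
\pi=\frac{q}{\kappa\nu_t}\sum_{j=1}^p\kappa_j|\chi_t(Z_j)|. \tag{A5}
$$
Then $E\pi=q$, and $\pi\le q/\nu_t\le1$ for small $q$. Since $|DZ_j|\le\alpha$,
$$
Q_\pi(u_j)\le(\alpha^2t^2+\tau^2)p_t+\frac{v\kappa\nu_t^2}{q\kappa_j}.
$$
The columns of $B$ are orthogonal, so
$$
Q_\pi(h)\le\sum_j\frac{\kappa_j^2Q_\pi(u_j)}{t^2\nu_t^2}\le\frac{v\kappa^2}{qt^2}+O(1/p_t)=\frac{v\kappa^2+o(1)}{2q\log(1/q)} .
$$

*Lower bound for $\Phi_q$.* Keep this $O$. For $\pi\in\Pi_q$ with $E\pi>0$, put $K=E(\pi ZZ^T)$. Taking $s=0$ in (4) gives $\mathcal I(\pi)\preceq B^{-T}KB^{-1}/v$. By Cauchy–Schwarz,
$$
\Phi(\pi)\ge v\sum_j\kappa_j^2(K^{-1})_{jj}\ge v\sum_j\frac{\kappa_j^2}{K_{jj}}\ge\frac{v\kappa^2}{\operatorname{tr}K}.
$$
For fixed $\eta>0$ and $x=(2+\eta)\log(1/q)$, the chi-square tail gives
$$
\operatorname{tr}K\le qx+E(\|Z\|^2-x)_+=qx+o(q),
$$
uniformly in $\pi$. Letting $q\to0$ and then $\eta\to0$ completes the proof. ∎

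## References

Amorim, G., Tao, R., Lotspeich, S., Shaw, P.A., Lumley, T., Shepherd, B.E. (2021). Two-phase sampling designs for data validation in settings with covariate measurement error and continuous outcome. *J. R. Stat. Soc. A* 184, 1368–1389.

Armstrong, T.B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.

Bickel, P.J., Ritov, Y. (1987). Efficient estimation in the errors in variables model. *Ann. Statist.* 15, 513–540.

Buttazzo, G., Gerolin, A., Ruffini, B., Velichkov, B. (2014). Optimal potentials for Schrödinger operators. *J. Éc. polytech. Math.* 1, 71–100.

Chen, J., Gu, J., Kwon, S. (2025). Empirical Bayes shrinkage (mostly) does not correct the measurement error in regression. arXiv:2503.19095.

Efron, B. (2011). Tweedie's formula and selection bias. *J. Amer. Statist. Assoc.* 106, 1602–1614.

Fedorov, V.V. (1989). Optimal design with bounded density: optimization algorithms of the exchange type. *J. Statist. Plann. Inference* 22, 1–13.

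Fradelizi, M., Madiman, M., Wang, L. (2016). Optimal concentration of information content for log-concave densities. In *High Dimensional Probability VII*, 45–60. Birkhäuser.

Fuller, W.A. (1987). *Measurement Error Models*. Wiley.

Garcia, T.P., Ma, Y. (2017). Simultaneous treatment of unspecified heteroskedastic model error distribution and mismeasured covariates for restricted moment models. *J. Econometrics* 200, 194–206.

Gill, R.D., Levit, B.Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Glemser, T., Schwabe, R. (2023). D-optimal subsampling design for multiple linear regression on massive data. arXiv:2307.02236.

Ju, J., Liu, M.-Q., Wang, M., Zhao, S. (2024). Subsampling for big data linear models with measurement errors. arXiv:2403.04361.

Kong, Y., Yang, M., Zhong, P.-S. (2026). Subdata selection for measurement-constrained linear regression under model misspecification. arXiv:2610.19351.

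Konstantinou, M., Dette, H. (2015). Locally optimal designs for errors-in-variables models. *Biometrika* 102, 951–958.

Nakamura, T. (1990). Corrected score function for errors-in-variables models: methodology and application to generalized linear models. *Biometrika* 77, 127–137.

Pronzato, L., Wang, H. (2021). Sequential online subsampling for thinning experimental designs. *J. Statist. Plann. Inference* 212, 169–193.

Robins, J.M., Rotnitzky, A., Zhao, L.P. (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.* 89, 846–866.

Sion, M. (1958). On general minimax theorems. *Pacific J. Math.* 8, 171–176.

Stefanski, L.A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* 18, 4335–4358.

Stein, C.M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9, 1135–1151.

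van der Vaart, A.W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wang, H., Yang, M., Stufken, J. (2019). Information-based optimal subdata selection for big data linear regression. *J. Amer. Statist. Assoc.* 114, 393–405.

Wang, H., Zhu, R., Ma, P. (2018). Optimal subsampling for large sample logistic regression. *J. Amer. Statist. Assoc.* 113, 829–844.

Wynn, H.P. (1977). Optimum designs for finite populations sampling. In *Statistical Decision Theory and Related Topics II*. Academic Press.

Yang, M., Zheng, W., Stufken, J., Chang, M.-C., Tian, T., Wang, X. (2026). Nearly optimal subdata selection. arXiv:2604.23930.

Zhang, T., Ning, Y., Ruppert, D. (2021). Optimal sampling for generalized linear models under measurement constraints. *J. Comput. Graph. Statist.* 30, 106–114.
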